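\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\n}{\mathbf{N}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1}\par\smallskip\noindent}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Sequential Estimation of Surface Integrals on Level Sets\\ and of Other Additive Functionals}
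\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We estimate surface integrals on level sets of a function of $d$ variables from $n$ noisy evaluations (Gaussian, Poisson or Bernoulli) placed sequentially. The function lies in a known H\"older ball of smoothness $s$. Surface integrals are additive: perturbations with disjoint supports do not interact. For every additive functional we construct a confidence interval with guaranteed finite-sample coverage. At each interior parameter where the sup-norm modulus of continuity of the functional has order $t^\beta$, $0<\beta<1$, the interval has length of order $n^{-\beta/2}$, and no design does better there. Le Cam's two-point bound is thus attained by nonlinear and nonsmooth functionals in every dimension. For $\beta=1$ we lose at most $\log^{5/2}n$, and under a differentiability condition a second estimator is root-$n$ consistent. At a regular level this gives root-$n$ asymptotically normal estimators of the Minkowski functionals $V_1,\dots,V_{d-1}$ when $s>2$. It also gives the exact rates $n^{-(s-1)/s}$ for surface area ($1<s<2$) and $n^{-(s-2)/s}$ for Willmore energy ($2<s<4$). With no condition on the gradient, weighted averages of $V_j$ over levels have worst-case rate $n^{-(s-j)/(2s)}$, provided $s>j$ and the level sets stay away from the boundary of the domain.
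\end{abstract}

\section{Introduction}

Let $f$ be a function of H\"older smoothness $s$ on $\I=[0,1]^d$, with level set $\M=f^{-1}(c)$ and super level set $\mathcal L_c=\{f\geq c\}$. The surface area of $\M$, its Minkowski functionals and its Willmore energy all have the form
\begin{align}\label{surf}
T(f)=\int_{\M}\Psi\big(x,\nabla f(x),\dots,\nabla^kf(x)\big)\,d\HH(x),
\end{align}
where $\HH$ is $(d-1)$-dimensional Hausdorff measure.

Qiao (2021) estimates such integrals by kernel methods when $f$ is the density of an i.i.d.\ sample. For a known integrand the error is $O_p(h^s+(nh)^{-1/2}+(nh^{d+2})^{-1})$ at bandwidth $h$, and the normal approximation needs $s>d+1$. The bounds for curvature integrands are slower. Chen and Gao (2026) prove, under regularity conditions, that i.i.d.\ sampling cannot beat the rate $n^{-s/(2s+1)}$ for surface integrals.

In scanning microscopy, dose-response experiments and stochastic simulation, the observer decides where to look. We ask how well (\ref{surf}) can then be estimated. A \emph{design} chooses points $x_1,\dots,x_n\in\I$, each as a possibly randomized function of the earlier data, and receives responses $Y_i$ with mean $f(x_i)$. Poisson responses, which are counts from an intensity $f$, are the counterpart of density sampling. Gaussian and Bernoulli responses give the regression and classification problems mentioned at the end of Qiao (2021). The rate for recovering the surface itself deteriorates with $d$ even under sequential design (Castro and Nowak, 2008). We show that the rate for integrals over it does not.

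The reason is one property of (\ref{surf}). We call a functional $T$ \emph{additive} if
\begin{align}\label{add}
T(g+u+v)-T(g+u)=T(g+v)-T(g)\quad\text{whenever }\ \mathrm{supp}\,u\cap\mathrm{supp}\,v=\emptyset
\end{align}
and the four functions lie in its domain. This is a familiar notion of locality (see Brouder et al., 2018). It also holds for volume integrals of functions of $f$ and its derivatives, for sums over critical points, and for Euler characteristics.

No design can reliably distinguish two functions whose sup-norm distance is a small multiple of $n^{-1/2}$. The modulus of continuity of $T$ at that distance is therefore a lower bound on the error. Our main result, Theorem~\ref{main}, shows that for additive $T$ this bound is attained whenever the modulus has order $t^\beta$ with $0<\beta<1$. One confidence interval attains it at all such interior parameters $f$ simultaneously, without knowing $\beta$. It does require a known H\"older ball containing $f$. For $\beta=1$ the interval is optimal up to a logarithmic factor, and Theorem~\ref{rootn} removes that factor for point estimation when $T$ is differentiable. At a regular level, and for every $d\geq2$, we obtain the following rates (Theorem~\ref{surface}).

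\begin{center}
\begin{tabular}{lll}
\hline
Quantity & Smoothness & Optimal rate\\ \hline
Surface area $V_1$ & $1<s<2$ & $n^{-(s-1)/s}$\\
Minkowski functionals $V_1,\dots,V_{d-1}$ & $s>2$ & $n^{-1/2}$\\
Willmore energy & $2<s<4$ & $n^{-(s-2)/s}$\\
Willmore energy, $\M$ not stationary for it & $s>4$ & $n^{-1/2}$\\
$\int_\M\|\nabla f\|^{-1}d\HH$ & $s>1$ & $n^{-(s-1)/(2s)}$\\ \hline
\end{tabular}
\end{center}

Theorem~\ref{main} uses no expansion of $T$, so it also applies when $\nabla f$ vanishes. Theorem~\ref{curves} uses this for weighted averages of Minkowski functional and Euler characteristic curves.

Donoho and Liu (1991) showed that two-point bounds give the minimax rate for \emph{linear} functionals over convex classes; see Polyanskiy and Wu (2019) for extensions. Under i.i.d.\ sampling this fails already for quadratic functionals (Bickel and Ritov, 1988). The local modulus as a benchmark for interval length is due to Low (1997) and Cai et al.\ (2013).

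The closest sequential results concern the distribution of the \emph{values} of $f$. Building on Broadie et al.\ (2011), Giles and Haji-Ali (2019) estimate the probability of a super level set at rate $n^{-1/2}\log n$ under margin and moment conditions. Wang et al.\ (2022) treat means, quantiles and maxima in infinite-armed bandits. These problems involve neither derivatives nor the geometry of $\M$. We know of no earlier optimal rates for surface area or curvature integrals from noisy sequential data, nor of a theorem covering all additive functionals.

Our construction borrows multilevel telescoping (Heinrich, 1998; Giles, 2008; Rhee and Glynn, 2015), inverse-probability sampling of a tree (Knuth, 1975), and sampling by worst-case sensitivity (Langberg and Schulman, 2010). It adds two observations. For an additive functional, the sensitivities at one scale sum to at most a constant times the two-point modulus. With suitable sampling probabilities, the cost of the exploration bounds its own variance.

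The rest of this section fixes notation and assumptions. Section~\ref{general} treats general additive functionals and Section~\ref{geometry} treats surface integrals. Section~\ref{discussion} discusses limitations, and Section~\ref{proofs} contains the proofs.

\subsection{Notation and geometric concepts}

Let $s>0$ and let $q$ be the largest integer strictly below $s$. Write $[g]_s$ for the H\"older constant of exponent $s-q$ of $\nabla^qg$. The space $C^s=C^s(\I)$ has norm $\|g\|_s=[g]_s+\max_{j\le q}\|\nabla^jg\|_\infty$. Supports are closed, and the topology is relative to $\I$. Put
\[
\U_t=\{u\in C^s:\ \|u\|_\infty\le t,\ \|u\|_s\le1\}.
\]
On a box with sides comparable to $h$ we have the standard interpolation inequality
\begin{align}\label{interp}
\|\nabla^ju\|_\infty\le C\big(h^{-j}\|u\|_\infty+h^{s-j}[u]_s\big),\qquad j\le q.
\end{align}
In particular $\|\nabla^ju\|_\infty\le Ct^{1-j/s}$ for $u\in\U_t$, $t\le1$.

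For $\OO\subset C^s$ and $T:\OO\to\R$, the \emph{modulus} of $T$ at $f$ is
\[
\omega_f(t,B)=\sup\{|T(f+u)-T(f)|:\ u\in B\,\U_t\},
\]
taken to be infinite unless $f+B\,\U_t\subset\OO$. We say that $T$ has \emph{exponent $\beta$ at $f$} if $\omega_f(t,B)\asymp t^\beta$ as $t\to0$ for every $B>0$. For a signed measure $\mu$ we write $\mu(u)=\int u\,d\mu$ and $\|\mu\|=|\mu|(\I)$.

For $s>1$, let $\mathcal R$ be the set of $f\in C^s$ for which $c$ is a \emph{regular level}: $\M$ is nonempty, avoids $\partial\I$, and contains no critical point. Let $\n=-\nabla f/\|\nabla f\|$ be the outer normal of $\mathcal L_c$. When $s>2$, let $S$ be the shape operator, with the sign that makes the principal curvatures of a ball positive. Let $e_j$ be the $j$th elementary symmetric function of the principal curvatures, with $e_0=1$ and $e_d=0$. Up to normalizing constants, the Minkowski functionals and the Willmore energy are
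\[
V_j=\int_\M e_{j-1}\,d\HH\quad(1\le j\le d),\qquad W=\int_\M e_1^2\,d\HH .
\]
By the Gauss--Bonnet theorem, $V_d$ is a constant multiple of the Euler characteristic $\chi(\mathcal L_c)$.

\subsection{Assumptions and their discussion}

\noindent{\bf Assumptions}:

\smallskip\noindent
(Y) Given the past and $x_i$, the response $Y_i$ has mean $f(x_i)$ and belongs to one of three fixed families: Gaussian with a given positive variance, Poisson, or Bernoulli.

\smallskip\noindent
(F) The numbers $s$ and $L$ are known. The parameter space $\F$ consists of all $f\in\OO$ with $\|f\|_s\le L$ whose values are possible means in (Y). We call $f\in\F$ \emph{interior} if $\|f\|_s<L$ and its values lie in the interior of the set of possible means.

\smallskip\noindent
(A) $T:\OO\to\R$ is additive.

\smallskip\noindent
(D) There are $\gamma>0$ and finite signed measures $\mu_g$, $g\in\OO$, with the following property. For every $f\in\OO$ and $B>0$ there are $\delta,C>0$ such that $f+B\,\U_\delta\subset\OO$ and, for all $g,g'\in f+B\,\U_\delta$,
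\[
\|\mu_g\|\le C,\qquad |T(g')-T(g)-\mu_g(g'-g)|\le C\|g'-g\|_\infty^{1+\gamma}.
\]

\noindent{\bf Discussion of the assumptions}:

\smallskip\noindent
1. Under (Y) and (F), Bernstein's inequality shows that the mean of $m$ responses at one point errs by more than $\epsilon\le1$ with probability at most $2e^{-m\epsilon^2/C}$.

\smallskip\noindent
2. We use (A) in two forms. If $g=g'$ on a neighborhood of $\mathrm{supp}\,u$, then taking $v=g'-g$ gives
\begin{align}\label{local}
T(g+u)-T(g)=T(g'+u)-T(g').
\end{align}
If the $u_i$ have disjoint supports, then by induction
\begin{align}\label{sum}
T\Big(g+\sum_iu_i\Big)-T(g)=\sum_i\big[T(g+u_i)-T(g)\big].
\end{align}
The functions involved, including $g$ plus any subsum of the $u_i$, must lie in $\OO$.

\smallskip\noindent
3. Assumption (D) is needed only for Theorem~\ref{rootn}. It makes $\mu_g$ the Gateaux derivative of $T$. By (\ref{local}), $\mu_g=\mu_{g'}$ on any open set where $g=g'$.

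\section{Estimation of an additive functional}\label{general}

Let $\delta_n=n^{-s/(2s+d+1)}$ and, for a constant $B$,
\[
\Omega_n(f)=\frac1n+\frac1{\sqrt n}\int_{n^{-1/2}}^{\delta_n}\frac{\omega_f(t,B)}{t^2}\,\log^{3/2}(2nt^2)\,dt .
\]

\begin{theorem}\label{main}
Assume (Y), (F) and (A), and let $0<\alpha<1/4$. There are constants $B,C,n_0$, depending only on $d,s,L,\alpha$ and the response family, and for each $n\ge n_0$ a design and an interval $\wh I$, satisfying (i) and (ii).

\noindent(i) For every $f\in\F$, $\ \PP_f(T(f)\in\wh I)\ge1-\alpha$.

\noindent(ii) For every $f\in\F$ with $\Omega_n(f)\le1$, the length satisfies $\PP_f(|\wh I|\le C\,\Omega_n(f))\ge1-\alpha$.

\noindent(iii) Conversely, for each interior $f$ there is $b>0$ such that the following holds whenever $\omega_n=\omega_f(n^{-1/2},b)$ is finite. Under any design, every interval $I$ with the coverage in (i) satisfies
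\[
\PP_f(|I|\ge\omega_n/2)\ge1-3\alpha,
\]
and every estimator $\wt T$ satisfies $\PP_g(|\wt T-T(g)|\ge\omega_n/4)\ge(1-\alpha)/2$ for some $g\in f+b\,\U_{n^{-1/2}}\subset\F$.

In particular, at every interior $f$ where $T$ has an exponent $\beta\in(0,1)$, the interval $\wh I$ attains the optimal order of length, $n^{-\beta/2}$. If $\beta=1$, it is optimal up to a factor $\log^{5/2}n$.
\end{theorem}

\begin{remark}{\em
a) The constants in (i) and (ii) do not depend on $T$. No formula for $T$, translation invariance or differentiability is assumed. In case (ii), the midpoint of $\wh I$ is within $C\Omega_n(f)$ of $T(f)$ with probability at least $1-2\alpha$.

b) Additivity cannot be dropped. The functional $\max f$ has exponent one. But if $f$ is constant, some cube of side $h$ receives $O(nh^d)$ queries on average. A bump of height of order $h^s$ in that cube then goes undetected for $h=n^{-1/(2s+d)}$.

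c) A classical case provides a check. Let $s>2$, and let $\OO$ consist of the functions with a single critical point, which is nondegenerate and not on $\partial\I$. A coordinate of this point is additive and has exponent $1-1/s$. We recover the rate $n^{-(s-1)/(2s)}$ of Polyak and Tsybakov (1990).
}\end{remark}

\subsection{Decomposition over dyadic cubes}

We first explain why the dimension disappears. On a cube of side $2^{-l}$, we can learn $f$ to accuracy $\epsilon_l=2^{-ls}$ with about $\epsilon_l^{-2}$ queries. The budget therefore pays for $n\epsilon_l^2$ such cubes. The worst perturbations of size $\epsilon_l$ in separate cubes can be glued together, so their absolute effects on $T$ sum to $O(\omega_f(\epsilon_l,B))$. Importance sampling then estimates the contribution of this scale with error of order $\omega_f(\epsilon_l,B)/(\sqrt n\,\epsilon_l)$, however many cubes there are. The remaining difficulty is to find the important cubes without visiting the others.

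Let $\D_l$ be the dyadic cubes of side $2^{-l}$ in $\I$, which we call generation $l$. Write $aQ$ for the closed concentric dilate of $Q$ by the factor $a$, intersected with $\I$. Let $l_0$ be the least integer with $\epsilon_{l_0-1}\le\delta_n$, let $l_1$ be the least with $\epsilon_{l_1}<n^{-1/2}$, and put $r_l=l_1-l+1$. Only generations $l_0\le l\le l_1$ are used in estimation.

Fix nonnegative $C^{q+2}$ partitions of unity $(\phi_Q)_{Q\in\D_l}$ with $\mathrm{supp}\,\phi_Q\subset\frac32Q$ and $\|\nabla^j\phi_Q\|_\infty\le C2^{lj}$ for $j\le q+1$. We take tensor products of splines of a fixed degree, so that $\phi_Q$ is a polynomial on each cube of $\D_{l+2}$.

Fix interpolation nodes in $\I$ that are unisolvent for polynomials of total degree at most $q$, and rescale them to each $Q\in\D_l$. Average $m_l$ responses at each node, where $m_l$ is chosen below. Round the averages to multiples of $1/n$, and let $P_Q$ be the interpolating polynomial. Rounding leaves countably many possible values, so all functions of the $P_Q$ are measurable.

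We regard the $P_Q$ as independent \emph{entries} of a table generated in advance. Queries are spent only when an entry is read. An entry is \emph{accurate} if it differs from $f$ by at most $\epsilon_l$ at each node. Put
\[
F_l=\sum_{Q\in\D_l}\phi_QP_Q\quad(l\le l_1),\qquad F_{l_1+1}=f,\qquad \Delta_l=F_{l+1}-F_l .
\]
Color $\D_l$ periodically with colors $1,\dots,5^d$, so that the sets $4Q$ of one color are disjoint. For $Q\in\D_l$ of color $i$, define
\[
G_{l,i}=F_l+\sum_{Q'\in\D_l\text{ of color}<i}\phi_{Q'}\Delta_l,\qquad
D_Q=T(G_{l,i}+\phi_Q\Delta_l)-T(G_{l,i}).
\]
Let $R_Q$ be the sum of $D_{Q'}$ over $Q$ and all its descendants.

To \emph{open} $Q\in\D_l$, $l<l_1$, means to read the boundedly many entries that determine $F_l$ and $F_{l+1}$ on $2Q$. These include the entries of the children of $Q$. They also determine $D_Q$: by (\ref{local}), $G_{l,i}$ may be replaced by any $g$ that agrees with it on $2Q$ and has $g,\,g+\phi_Q\Delta_l\in\OO$.

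For a constant $A$ and $Q\in\D_l$, define
\begin{align*}
\G_Q&=\{g\in\OO:\ \|g\|_s\le A,\ |g-P_Q|\le A\epsilon_l\text{ on }4Q\},\\
\Theta_Q&=\sup\{|T(g')-T(g)|:\ g,g'\in\G_Q,\ \mathrm{supp}(g'-g)\subset2Q\}.
\end{align*}
The \emph{sensitivity} $\Theta_Q$ depends on the data only through $P_Q$. Any quantity that is undefined for the observed entries is set to zero.

\begin{lemma}\label{decomp}
Assume (A). There are $A,B_1$, depending only on $d,s,L$, with the following property. If $\|f\|_s\le L$ and all entries are accurate, then $F_l\in f+B_1\U_{\epsilon_l}$. If in addition $f+B_1\U_{\epsilon_{l_0}}\subset\OO$, then

(i) $T(f)=T(F_{l_0})+\sum_{l=l_0}^{l_1}\sum_{Q\in\D_l}D_Q$;

(ii) $|R_Q|\le5^dr_l\,\Theta_Q$ for all $Q\in\D_l$;

(iii) $\sum_{Q\in\D_l}\Theta_Q\le2\cdot5^d\,\omega_f(\epsilon_l,B_1)$.
\end{lemma}

\subsection{Estimation by sampling the tree of cubes}

Suppose that each cube carries a weight $a_Q\in[0,\infty]$. Let $Q^-$ be the parent of $Q$, with $p_{Q^-}=1$ for $Q\in\D_{l_0}$, and define
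\[
p_Q=\min(p_{Q^-},a_Q).
\]
A \emph{run} examines the cubes of $\D_{l_0}$ and the children of every cube that it opens. It opens an examined cube with probability $\pi_Q=p_Q/p_{Q^-}$, using an independent coin. Thus $Q$ is opened with probability $p_Q$.

\begin{lemma}\label{tree}
Let $D_Q$ be any fixed numbers attached to the cubes of finitely many consecutive generations starting at $l_0$, with subtree sums $R_Q$. Let the weights be fixed, with $R_Q=0$ whenever $a_Q=0$. Then
\[
\sum_{Q\text{ opened}}\frac{D_Q}{p_Q}-\sum_QD_Q=\sum_{Q\text{ examined}}\xi_Q,
\]
where the $\xi_Q$, in order of examination, are martingale differences with conditional variances at most $\pi_QR_Q^2/a_Q^2$. The second moment of the sum is at most $\sum_QR_Q^2/a_Q$. Here $0/0=0$.
\end{lemma}

We now define $\wh I$. Take $m_l=\lceil C_0r_l\epsilon_l^{-2}\rceil$. Each decision to open a cube of $\D_l$ is \emph{charged} $K_l=C_1r_l\epsilon_l^{-2}$, where $C_1\ge1$ is large enough for $K_l$ to cover the queries when $l<l_1$. Note that $K_{l_1}>n$ and $\max_lK_l\le Cn$. The constants $C_0$ and $C_2$ are chosen in the proof.
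\begin{enumerate}
\item Read all entries of generation $l_0$. This takes $O(2^{l_0(2s+d)}\log n)$ queries, which is at most $n/2$ for large $n$. Return $\R$ unless $F_{l_0}+2B_1\U_{\epsilon_{l_0}}\subset\OO$.
\item For $\Lambda=1,2,4,\dots$ not exceeding $n^2$, make a run with the weights below and compute $\wh T_\Lambda$:
\[
a_Q=\frac{5^d\Lambda\,r_l\Theta_Q}{\sqrt{K_l}}\quad(Q\in\D_l),\qquad
\wh T_\Lambda=T(F_{l_0})+\sum_{Q\text{ opened}}\frac{D_Q}{p_Q}.
\]
Stop as soon as a coin takes the total charge over all runs above $n/2$, without making the corresponding queries.
\item If $\wh\Lambda$ labels the last completed run, return $\wh I=\wh T_{\wh\Lambda}\pm C_2\sqrt n/\wh\Lambda$. If no run was completed, return $\R$.
\end{enumerate}
A completed run opens no cube of generation $l_1$, so $\wh T_\Lambda$ is a function of the data.

\subsection{Estimation of a differentiable functional}

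\begin{theorem}\label{rootn}
Assume (Y), (F), (A) and (D). There are a design, an estimator $\wh T$ and a statistic $\wh\sigma$ with the following properties as $n\to\infty$.

\noindent(i) For every $f_0\in\F$, $\ \wh T-T(f)=O_p(n^{-1/2})$ uniformly over the $f\in\F$ in a sup-norm neighborhood of $f_0$.

\noindent(ii) If $f$ is interior and $\mu_f\ne0$, then $\wh\sigma$ and $1/\wh\sigma$ are $O_p(1)$, and
\[
\sqrt n\,\wh\sigma^{-1}\big[\wh T-T(f)\big]\to_D\mathscr N(0,1).
\]
In this case $T$ has exponent one at $f$, so the rate is optimal.
\end{theorem}

When $\beta=1$, each of about $\log n$ generations contributes to the error. To avoid this, we subtract from each $D_Q$ a linear approximation that is renewed only a bounded number of times.

Decrease $\gamma$ so that $\gamma<1/s$. Take $m_l=\lceil\epsilon_l^{-2}\log^2n\rceil$ and $l_2=\lfloor l_1/(1+\gamma/2)\rfloor$, so that $l_2>l_0$ for large $n$. Call $l_0$ a \emph{checkpoint}, and let each checkpoint $k<l_2$ be followed by $\min(\lfloor(1+\gamma/2)k\rfloor,l_2)$. The number of checkpoints is bounded because $l_1/l_0$ is. Let $l^*$ be the last checkpoint not exceeding $l$, and put $\nu_l=\mu_{F_{l^*}}$. For $Q\in\D_l$, $l_0\le l<l_2$, define
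\begin{align}
\wt D_Q&=\big[D_Q-\nu_l(\phi_Q\Delta_l)\big]+(\nu_{l+1}-\nu_l)\big(\phi_Q(f-F_{l+1})\big),\label{dtilde}\\
\Gamma_Q&=|\nu_l|(2Q)+\sup_{g\in\G_Q}|\mu_g|(2Q).\nonumber
\end{align}

Read generation $l_0$, and make one run through generations $l_0,\dots,l_2-1$ with weights $a_Q=n\epsilon_l^2\,\Gamma_Q/\log^4n$. Give up and return zero if this would need more than $n/2$ queries. When $Q$ is examined, $P_Q$ is known and $F_{l^*}$ is known on $3Q$, so $\Gamma_Q$ is available. When $Q$ is opened, everything in (\ref{dtilde}) except $f$ is known. Hence
\begin{align}\label{affine}
T(F_{l_0})+\nu_{l_0}(f-F_{l_0})+\sum_{Q\text{ opened}}\frac{\wt D_Q}{p_Q}=\wh a+\wh\mu(f)
\end{align}
for an observed number $\wh a$ and the observed measure
\[
\wh\mu=\nu_{l_0}+\sum_l\ \sum_{Q\in\D_l\text{ opened}}p_Q^{-1}\phi_Q\,(\nu_{l+1}-\nu_l).
\]
Finally, query $\lfloor n/2\rfloor$ independent points drawn from $|\wh\mu|/\|\wh\mu\|$, and let
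\[
Z_i=\|\wh\mu\|\,\frac{d\wh\mu}{d|\wh\mu|}(x_i)\,Y_i ,
\]
with $Z_i=0$ if $\wh\mu=0$. Set $\wh T=\wh a+\bar Z$, and let $\wh\sigma^2$ be twice the sample variance of the $Z_i$.

\section{Surface integral estimation}\label{geometry}

By Section~\ref{general}, optimal rates follow from deterministic calculations of moduli. Throughout this section $d\ge2$.

\subsection{Surface integrals at a regular level}

Take $\OO=\mathcal R$. In (\ref{surf}), let $k\ge1$ and let $\Psi$ be $C^\infty$ where its gradient argument is nonzero. We call $T$ a \emph{geometric integral} if $T(f)=\int_\M\Phi(x,\n,S)\,d\HH$ with $\Phi\in C^\infty$. Its order is $k=1$ if $\Phi$ does not involve $S$, and $k=2$ otherwise.

\begin{theorem}\label{surface}
Let $s>k$. The functional (\ref{surf}) is additive on $\mathcal R$. For every $f\in\mathcal R$ and $B>0$ the following hold as $t\to0$.

\noindent(i) $\omega_f(t,B)=O(t^{1-k/s})$. Suppose that, at some point of $\M$, the derivative of $\Psi$ with respect to its last argument in the direction $\n^{\otimes k}$ is nonzero. Then $T$ has exponent $1-k/s$ at $f$.

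\noindent(ii) For a geometric integral of order $k$ with $s\le2k$, $\ \omega_f(t,B)=O(t^{2(s-k)/s})$. For $V_1$ (with $k=1$) and $W$ (with $k=2$), the exponent at $f$ is $2(s-k)/s$.

\noindent(iii) A geometric integral of order $k$ satisfies (D) if $s>2k$. Every $V_j$ satisfies (D) if $s>2$, with $d\mu_f=j\,e_j\|\nabla f\|^{-1}d\HH$ on $\M$. This measure is nonzero for $j\le d-1$.
\end{theorem}

\begin{remark}{\em
a) With Theorems~\ref{main} and \ref{rootn}, this gives the table in the introduction at every interior $f$. The upper bounds on the moduli are uniform over the $f\in\F$ in a sup-norm neighborhood of any given one. The listed rates are therefore also local minimax rates.

b) Part (i) covers the integrals arising in bandwidth selection for level sets. For example, $\int_\M(\mathrm{tr}\,\nabla^2f)^2\|\nabla f\|^{-1}d\HH$ has optimal rate $n^{-(s-2)/(2s)}$ if $s>2$ and $\mathrm{tr}\,\nabla^2f$ is not identically zero on $\M$.
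}\end{remark}

\subsection{Euler characteristic and Minkowski functional curves}

In applications, $V_j(\mathcal L_c)$ is followed as $c$ varies, and critical levels cannot be avoided. Fix $c_0$, let $\OO=\{f\in C^s:\ f<c_0\text{ on }\partial\I\}$, and let $w$ be continuous with compact support in $(c_0,\infty)$.

Crofton's formula (Federer, 1959) states that $V_j(\mathcal L)=\int\chi(\mathcal L\cap E)\,dE$ for a compact domain $\mathcal L$ with $C^2$ boundary. Here $dE$ is a suitably normalized invariant measure on affine $j$-planes, which is a point mass when $j=d$. We therefore define
\[
T_j(f)=\iint w(c)\,\chi(\mathcal L_c\cap E)\,dc\,dE .
\]
For $s>d$ almost every level is regular, and $T_j(f)=\int w(c)V_j(\mathcal L_c)\,dc$.

\begin{theorem}\label{curves}
Let $1\le j\le d$ and $s>j$. Then $T_j$ is well defined and additive on $\OO$. Under (Y) and (F), the interval of Theorem~\ref{main} has the following properties for large $n$.

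\noindent(i) Let $\eta>0$. Uniformly over $f\in\F$ with $f\le c_0-\eta$ on $\partial\I$, its length is $O(n^{-(s-j)/(2s)})$ with probability at least $1-\alpha$.

\noindent(ii) This order is optimal, in the sense of Theorem~\ref{main}(iii), at every interior $f$ that equals a constant $c$ with $w(c)\ne0$ on some ball.

\noindent(iii) Let $j=d$, and suppose that all critical points of $f\in\F$ in $\mathcal L_{c_0}$ are nondegenerate. Then the same interval has length $O(n^{-1/2}\log^{5/2}n)$ with probability at least $1-\alpha$.
\end{theorem}

The modulus bound behind (i) uses polynomial approximation in the manner of Yomdin (1985) and Buhovsky et al.\ (2022). Integral geometry and persistence are also combined by Cohen-Steiner and Commaret (2024).

\section{Discussion}\label{discussion}

For an additive functional with exponent below one, sequential design makes the optimal rate a matter of deterministic stability. The dimension affects the rate only if it affects the modulus, as it does for the Euler characteristic curve.

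The results have several limits. They rely on choosing the design and do not improve rates for an i.i.d.\ sample. The smoothness and the radius of the ball must be known, and the constants depend on $d$. We count queries and not computation. Coverage is preserved if $\Theta_Q$ is replaced by a tractable upper bound, but the length then depends on the quality of that bound. For exponent one without (D), including surface area at $s=2$ and Willmore energy at $s=4$, a logarithmic gap remains. We do not claim that the interval is optimal at exponents above one, or that the variance in Theorem~\ref{rootn} is the smallest possible.

\section{Proofs}\label{proofs}

\pf{Lemma~\ref{decomp}}%
Let $\psi_Q$ be a smooth function equal to one on $3Q$ and supported in $4Q$, with $\|\nabla^j\psi_Q\|_\infty\le C2^{lj}$ for $Q\in\D_l$ and $j\le q+1$. Suppose that $|v_Q|\le K\epsilon_l$ and $[v_Q]_s\le K$ on $4Q$. By (\ref{interp}), $|\nabla^jv_Q|\le CK2^{-l(s-j)}$ there for $j\le q$. The Leibniz rule and the bounded overlap of the sets $4Q$ give, for every $\A\subset\D_l$,
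\begin{align}\label{glue}
\sum_{Q\in\A}\phi_Qv_Q\in CK\,\U_{\epsilon_l},\qquad \sum_{Q\in\A}\psi_Qv_Q\in CK\,\U_{\epsilon_l}.
\end{align}

An accurate $P_Q$ is within $C\epsilon_l$, at the nodes, of the Taylor polynomial of $f$ at the center of $Q$. By equivalence of norms on polynomials, $|P_Q-f|\le C\epsilon_l$ on $4Q$. Also $[P_Q-f]_s\le L$. Thus (\ref{glue}) gives $F_l-f\in C\U_{\epsilon_l}$, and so $\Delta_l\in C\U_{\epsilon_l}$. Applying (\ref{glue}) again,
\begin{align}\label{hybrid}
F_l+\sum_{Q\in\A}\phi_Q\Delta_l\in f+C\U_{\epsilon_l}\qquad\text{for every }\A\subset\D_l.
\end{align}
Choose $A$ so that each function in (\ref{hybrid}) has norm at most $A$ and is within $A\epsilon_k$ of $P_Q$ on $4Q$, for all $Q\in\D_k$ with $k\le l$. For any choice of $g_Q\in\G_Q$, (\ref{glue}) also gives
\begin{align}\label{paste}
f+\sum_{Q\in\A}\psi_Q(g_Q-f)\in f+C\U_{\epsilon_l}\qquad\text{for every }\A\subset\D_l.
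\end{align}
Let $B_1$ exceed the constants in (\ref{hybrid}) and (\ref{paste}). Under the additional hypothesis, all these functions lie in $\OO$.

If $\A\subset\D_l$ consists of cubes of color $i$, then (\ref{sum}) gives
\begin{align}\label{color}
\sum_{Q\in\A}D_Q=T\Big(G_{l,i}+\sum_{Q\in\A}\phi_Q\Delta_l\Big)-T(G_{l,i}).
\end{align}
Take all cubes of color $i$ and telescope over $i$ and then over $l$. This proves (i).

Let $Q\in\D_k$. Split $R_Q$ by generation and color into $5^dr_k$ sums of the form (\ref{color}). In each, the two arguments of $T$ belong to $\G_Q$, and their difference is supported in $2Q$. Each sum is therefore at most $\Theta_Q$ in absolute value, which proves (ii).

For (iii), fix a color. For each $Q\in\D_l$ of that color, choose a pair $g_Q,g_Q'$ allowed in the definition of $\Theta_Q$, ordered so that $T(g_Q')\ge T(g_Q)$. Put $v_Q=\psi_Q(g_Q-f)$ and $v_Q'=\psi_Q(g_Q'-f)$. Then $f+v_Q=g_Q$ on $3Q$, and $v_Q'-v_Q=g_Q'-g_Q$ is supported in $2Q$. By (\ref{local}), (\ref{sum}) and (\ref{paste}),
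\begin{align*}
\sum_Q\big[T(g_Q')-T(g_Q)\big]&=\sum_Q\big[T(f+v_Q')-T(f+v_Q)\big]\\
&=T\Big(f+\sum_Qv_Q'\Big)-T\Big(f+\sum_Qv_Q\Big)\le2\,\omega_f(\epsilon_l,B_1).
\end{align*}
Take the supremum over the pairs and sum over the colors.\done

\pf{Lemma~\ref{tree}}%
Let $I_Q$ indicate that $Q$ is opened, and put $\xi_Q=I_QR_Q/p_Q-R_Q/p_{Q^-}$ for examined $Q$. Since $R_Q$ equals $D_Q$ plus the sum of $R_{Q'}$ over the children $Q'$ of $Q$, the sum of the $\xi_Q$ telescopes to the stated expression.

If $\pi_Q=1$, then $\xi_Q=0$. If $\pi_Q=0$, then $a_Q=R_Q=0$, and again $\xi_Q=0$. Otherwise $p_Q=a_Q$ and $\xi_Q=(I_Q-\pi_Q)R_Q/a_Q$. This gives the conditional mean and variance. As $Q$ is examined with probability $p_{Q^-}$, the second moment is at most $\sum_Qp_QR_Q^2/a_Q^2\le\sum_QR_Q^2/a_Q$.\done

\pf{Theorem~\ref{main}}%
\emph{Reduction to an accurate table.} The procedure reads at most $n/m_l\le n\epsilon_l^2\le4^{sr_l}$ entries of generation $l$. When an entry is first read, it is independent of the past, and it is inaccurate with probability at most $Ce^{-C_0r_l/C}$. Hence the probability of ever reading an inaccurate entry is at most
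\[
C\sum_{r\ge1}4^{sr}e^{-C_0r/C},
\]
which is at most $\alpha/2$ for large $C_0$.

Replace every inaccurate entry of the table by the exact interpolant of $f$, and keep the same coins. The output is unchanged unless the original procedure reads an inaccurate entry. The coins are independent of the table. It therefore suffices to prove (i) and (ii), with $\alpha/2$ in place of $\alpha$, for a fixed accurate table.

\emph{Coverage.} If Step 1 returns $\R$, there is nothing to prove. Otherwise $f+B_1\U_{\epsilon_{l_0}}\subset F_{l_0}+2B_1\U_{\epsilon_{l_0}}\subset\OO$, and Lemma~\ref{decomp} applies. Its part (ii) gives
\[
\Lambda|R_Q|\le a_Q\sqrt{K_l},\qquad Q\in\D_l .
\]
Concatenate the increments $\Lambda\xi_Q$ from all runs into one martingale $(X_i)$, stopped at the last coin tossed. By Lemma~\ref{tree}, an increment has conditional variance at most $\pi_QK_l$. This is exactly the conditional expected charge of that coin. The total charge, including the last coin, is at most $n/2+\max_lK_l\le Cn$. So the terminal value of the martingale has second moment at most $Cn$.

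By Doob's inequality, $\max_i|X_i|\le C_2\sqrt n/2$ with probability at least $1-\alpha/2$, for a suitable $C_2$. For every completed run, Lemmas~\ref{decomp}(i) and \ref{tree} show that $\Lambda(\wh T_\Lambda-T(f))$ is a difference of two values of $X_i$. On the above event, therefore, $|\wh T_\Lambda-T(f)|\le C_2\sqrt n/\Lambda$ for all completed runs at once. This proves (i).

\emph{Length.} Take $B=3B_1$. If $\Omega_n(f)\le1$, then $\omega_f(\epsilon_{l_0},B)<\infty$. Thus $f+3B_1\U_{\epsilon_{l_0}}\subset\OO$, and Step 1 does not return $\R$. Let the runs continue without the stopping rule. By Lemma~\ref{decomp}(iii), run $\Lambda$ has expected charge at most
\[
\sum_l\sum_{Q\in\D_l}a_QK_l\le C\Lambda\sum_{l=l_0}^{l_1}r_l^{3/2}\,\frac{\omega_f(\epsilon_l,B)}{\epsilon_l}\le C_3\Lambda\sqrt n\,\Omega_n(f).
\]
For the last inequality, compare the term $l<l_1$ with the integral over $[\epsilon_l,\epsilon_{l-1}]$, where $r_l\le C\log(2nt^2)$. The term $l_1$ is at most a constant times the term $l_1-1$.

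Let $\Lambda^*$ be the largest power of two not exceeding $\alpha\sqrt n/(8C_3\Omega_n(f))$. Since $1/n\le\Omega_n(f)\le1$, we have $1\le\Lambda^*\le n^2$ for $n\ge n_0$. The runs with $\Lambda\le\Lambda^*$ have total expected charge at most $\alpha n/4$. By Markov's inequality, they are all completed with probability at least $1-\alpha/2$. In that case $|\wh I|\le2C_2\sqrt n/\Lambda^*\le C\Omega_n(f)$, which proves (ii).

\emph{Lower bound.} This is the usual two-point argument. Since $f$ is interior, for small $b$ every $g\in f+b\,\U_{n^{-1/2}}$ belongs to $\F$ when $\omega_n<\infty$. By the chain rule, under any design the Kullback--Leibler divergence between the laws of the data under $f$ and $g$ is at most $Cn\|g-f\|_\infty^2\le Cb^2$. Decrease $b$ so that their total variation distance is at most $\alpha$, and choose $g$ with $|T(g)-T(f)|\ge\omega_n/2$.

Under $f$, an interval with the coverage in (i) contains both $T(f)$ and $T(g)$ with probability at least $1-3\alpha$. For an estimator, the events $|\wt T-T(f)|<\omega_n/4$ and $|\wt T-T(g)|<\omega_n/4$ are disjoint. The two error probabilities therefore sum to at least $1-\alpha$. This proves (iii).

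Finally, if $\omega_f(t,B)=O(t^\beta)$, the substitution $y=t\sqrt n$ gives, for large $n$,
\[
\Omega_n(f)\le\frac1n+Cn^{-\beta/2}\int_1^{\sqrt n}y^{\beta-2}\log^{3/2}(2y^2)\,dy .
\]
The integral is $O(1)$ for $\beta<1$ and $O(\log^{5/2}n)$ for $\beta=1$.\done

\pf{Theorem~\ref{rootn}}%
An inaccurate entry is read with probability at most $Cne^{-\log^2n/C}\to0$, so we may again fix an accurate table. We apply the bounds in (D) only to functions in $f+B'\U_{\epsilon_{l_0}}$, for a fixed $B'$. Take $\delta$ from (D) at $f_0$ with $B=B'+2L+1$. If $\|f-f_0\|_\infty\le\delta$ and $n$ is large, then $f+B'\U_{\epsilon_{l_0}}\subset f_0+B\,\U_\delta$. The constants in the proof of (i) are therefore uniform in such $f$.

Let $N_l=T(F_l)+\nu_l(f-F_l)$. By (\ref{color}) and (\ref{dtilde}), $\sum_{Q\in\D_l}\wt D_Q=N_{l+1}-N_l$. Since $l_2$ is a checkpoint, (D) gives
\begin{align}\label{bias}
N_{l_0}+\sum_Q\wt D_Q=N_{l_2}=T(f)+O(\epsilon_{l_2}^{1+\gamma})=T(f)+O\big(n^{-(1+\gamma)/(2+\gamma)}\big).
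\end{align}
Let $\wt R_Q$ be the subtree sums of the $\wt D_Q$. We claim that, for $l_0\le k<l_2$,
\begin{align}\label{three}
\sum_{Q\in\D_k}\Gamma_Q\le C,\qquad
|\wt R_Q|\le C\epsilon_k\Gamma_Q\ \ (Q\in\D_k),\qquad
\sum_{Q\in\D_k}|\wt R_Q|\le C\epsilon_k\,\epsilon_{l_0}^{\gamma/2}.
\end{align}

For the first bound, choose $g_Q\in\G_Q$ for the cubes of one color, and let $g$ be the function in (\ref{paste}). It equals $g_Q$ on $3Q$, so $\sum_Q|\mu_{g_Q}|(2Q)=\sum_Q|\mu_g|(2Q)\le C$. Also $\sum_Q|\nu_k|(2Q)\le C$ by bounded overlap.

For the second bound, fix $Q\in\D_k$ and $k\le l\le l_2$. Either $l^*<k$ and $\nu_l=\nu_k$, or $F_{l^*}\in\G_Q$. In both cases
\begin{align}\label{mass}
|\nu_l|(2Q)\le\Gamma_Q .
\end{align}
Thus the terms of (\ref{dtilde}) involving $\nu_l$ or $\nu_{l+1}$, summed over the cubes of generation $l<l_2$ inside $Q$, are at most $C\epsilon_l\Gamma_Q$ in absolute value. By (\ref{color}) and the mean value theorem, the sum of the $D_{Q'}$ over those cubes of one color equals $\mu_g(u)$. Here $u$ is supported in $2Q$, $\|u\|_\infty\le C\epsilon_l$, and $g$ is a convex combination of two functions in (\ref{hybrid}). Hence $g\in\G_Q$, and $|\mu_g(u)|\le C\epsilon_l\Gamma_Q$. Summing over colors and over $l\ge k$ gives the second bound.

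For the third bound, expand twice around $F_{l^*}$ using (D). Whenever $g,g+u\in f+B'\U_{\epsilon_l}$,
\begin{align}\label{lin}
T(g+u)-T(g)=\nu_l(u)+O(\epsilon_{l^*}^{1+\gamma}).
\end{align}
The same holds with $\nu_{l+1}$ in place of $\nu_l$, by expanding around $F_{(l+1)^*}$. Apply (\ref{lin}) to (\ref{color}), taking for $\A$ the cubes of one color on which the bracket in (\ref{dtilde}) has a given sign. This shows that the absolute values of the brackets sum to $O(\epsilon_{l^*}^{1+\gamma})$ over $\D_l$.

Next take $g=f$ and $u=\sum_{Q\in\D_l}\pm\phi_Q(f-F_{l+1})$, which is allowed by (\ref{glue}). Subtracting the two versions of (\ref{lin}) gives $(\nu_{l+1}-\nu_l)(u)=O(\epsilon_{l^*}^{1+\gamma})$ for every choice of signs. Therefore
\[
\sum_{Q\in\D_l}|\wt D_Q|\le C\epsilon_{l^*}^{1+\gamma}\le C\epsilon_l\,\epsilon_{l_0}^{\gamma/2},
\]
where we used $l\le(1+\gamma/2)l^*$. Summing over $l\ge k$ completes the proof of (\ref{three}).

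Opening a cube of $\D_k$ takes $O(\epsilon_k^{-2}\log^2n)$ queries. By (\ref{three}), the expected cost of the run is $O(n/\log n)$, so the procedure gives up with probability tending to zero. Moreover,
\[
\sum_Q\frac{\wt R_Q^2}{a_Q}\le\sum_k\frac{C\log^4n}{n\epsilon_k}\sum_{Q\in\D_k}|\wt R_Q|
\le\frac{C\epsilon_{l_0}^{\gamma/2}\log^5n}{n}=o(n^{-1}).
\]
Lemma~\ref{tree}, (\ref{affine}) and (\ref{bias}) now give
\begin{align}\label{linearized}
T(f)=\wh a+\wh\mu(f)+o_p(n^{-1/2}).
\end{align}
Since $\nu_{l+1}\ne\nu_l$ for only boundedly many $l$, we have $\E\|\wh\mu\|\le\|\nu_{l_0}\|+\sum_l\|\nu_{l+1}-\nu_l\|\le C$. Given the run, the $Z_i$ are i.i.d.\ with mean $\wh\mu(f)$ and variance at most $C\|\wh\mu\|^2$. This proves (i).

For (ii), fix a smooth $v$ with $\mu_f(v)\ne0$. Apply Lemma~\ref{tree} to the numbers $(\nu_{l+1}-\nu_l)(\phi_Qv)$. By (\ref{mass}) and the bound on the number of checkpoints, their subtree sums are $O(\Gamma_Q)$. Hence
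\[
\E\big[\wh\mu(v)-\nu_{l_2}(v)\big]^2\le C\sum_{k<l_2}\frac{\log^4n}{n\epsilon_k^2}\to0 .
\]
With $\epsilon=\epsilon_{l_2}$, both $\epsilon\nu_{l_2}(v)$ and $\epsilon\mu_f(v)$ equal $T(f+\epsilon v)-T(f)+O(\epsilon^{1+\gamma})$. Thus $\wh\mu(v)\to\mu_f(v)$ in probability, and $1/\|\wh\mu\|=O_p(1)$.

Given the run, $Z_i/\|\wh\mu\|$ has a bounded fourth moment. Its variance is bounded below because $f$ is interior. The Berry--Esseen theorem, consistency of the sample variance and (\ref{linearized}) give the claims about $\wh\sigma$ and the normal limit. Finally, (D) gives $\omega_f(t,B)=O(t)$, and perturbations proportional to $tv$ give the matching lower bound.\done

\pf{Theorem~\ref{surface}}%
The functional is the total mass of a signed measure whose restriction to an open set depends only on the function there. If $u$ and $v$ have disjoint supports, one of them vanishes near any given point. So (\ref{add}) holds for these measures locally, and hence for their total masses.

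\emph{Graph coordinates.} Choose $\eta>0$ so that $\{|f-c|\le3\eta\}$ avoids $\partial\I$ and the critical points of $f$. Take a $C^\infty$ function $\wt f$ close to $f$ in $C^1$, and let $\Sigma=\wt f^{-1}(c)$. The flow of $\nabla\wt f/\|\nabla\wt f\|^2$ gives smooth coordinates $(z,y)\in\Sigma\times[-\eta,\eta]$ on $\{|\wt f-c|\le\eta\}$, in which $\wt f=c+y$.

By (\ref{interp}), for small $\delta$ every $g\in f+B\,\U_\delta$ has $|g-\wt f|\le\eta/2$ on $\I$, and $\partial_yg\ge1/2$ in these coordinates. Thus $g\in\mathcal R$, and its level set is a graph $y=\rho_g(z)$ with $|\rho_g|\le\eta/2$. The implicit function theorem bounds $\rho_g$ in $C^s(\Sigma)$.

Let $g,g+u\in f+B\,\U_\delta$ with $\|u\|_\infty\le Ct$, and put $v=\rho_{g+u}-\rho_g$. The mean value theorem gives $0=u(z,\rho_g)+v\,\partial_y(g+u)(z,y')$ for some $y'$ between the two graphs. Hence $\|v\|_\infty\le Ct$. By (\ref{interp}) and the H\"older continuity of $\partial_yg$,
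\begin{align}\label{shift}
v=-\frac{u(z,\rho_g)}{\partial_yg(z,\rho_g)}+O(t^{2-1/s}),\qquad \|\nabla^jv\|_\infty\le Ct^{1-j/s}\quad(j\le q).
\end{align}
All upper bounds below hold uniformly over such pairs.

\emph{Part (i).} We can write $T(g)$ as the integral over $\Sigma$ of a smooth function of $z$, $\rho_g(z)$, and the derivatives of $g$ of orders $1,\dots,k$ at $(z,\rho_g(z))$. Adding $u$ changes these arguments by $O(t^{1-k/s}+t^{\min(1,s-k)})=O(t^{1-k/s})$. This proves the upper bound.

For the lower bound, put $h=t^{1/s}$ and $u=b\,h^s\zeta\,\psi((f-c)/h)$. Here $\psi$ is smooth, compactly supported and equal to $y^k/k!$ near zero. The smooth cutoff $\zeta\ge0$ is supported close to the given point and is positive at it. By the chain rule, $u\in Cb\,\U_t$.

Since $u=0$ on $\M$, the level set does not move. On $\M$, the derivatives of $u$ of order below $k$ vanish, and $\nabla^ku=b\,h^{s-k}\zeta\,(\nabla f)^{\otimes k}$. The hypothesis on $\Psi$ now gives $|T(f+u)-T(f)|\asymp h^{s-k}$ for every fixed $b>0$.

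\emph{Part (ii).} A geometric integral can be written as
\[
T(g)=J(\rho_g),\qquad J(\rho)=\int_\Sigma\ell(z,\rho,\nabla\rho,\dots,\nabla^k\rho)\,dz,
\]
with $\ell$ smooth. Let $\rho$ and $\rho+v$ be graph functions bounded in $C^s(\Sigma)$, with $\|v\|_\infty\le t=h^s$. Then
\[
J(\rho+v)-J(\rho)=\sum_{j\le k}\int_\Sigma\langle A_j,\nabla^jv\rangle\,dz .
\]
The $A_j$ are averages of first derivatives of $\ell$ along the segment, so they are bounded in $C^{s-k}$. Since $s-k\le k\le2$, mollifying in charts at scale $h$ with a symmetric kernel gives $\wt A_j$ with
\[
\|A_j-\wt A_j\|_\infty\le Ch^{s-k},\qquad\|\wt A_j\|_{C^k}\le Ch^{s-2k}.
\]
The terms with $A_j-\wt A_j$ are $O(h^{2(s-k)})$ by (\ref{interp}). In the terms with $\wt A_j$, integrate by parts on the closed manifold $\Sigma$ to obtain $O(h^{s-2k}h^s)$. Therefore
\begin{align}\label{holder}
|J(\rho+v)-J(\rho)|\le C\|v\|_\infty^{2(s-k)/s},
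\end{align}
which proves the upper bound.

For the lower bound, work in one chart. For both $V_1$ and $W$, the second derivative $\ell''$ of $\ell$ with respect to $\partial_1^k\rho$ is positive. For $V_1$, this is because $\ell$ is a Euclidean norm of the covector $(-\nabla\rho,1)$, which is never parallel to $dz_1$. For $W$, it is because $e_1$ is affine in $\partial_1^2\rho$ with nonzero coefficient.

Take $\rho=\rho_f$ and $v=b\,h^s\zeta(z)\cos(z_1/h)$, with a nonzero smooth cutoff $\zeta$ in the chart. Every derivative of $v$ of order at most $k$, other than $\partial_1^kv$, is $O(h^{s-k+1})$. Taylor's formula gives
\begin{align}\label{second}
J(\rho+v)+J(\rho-v)-2J(\rho)=\int\ell''\,(\partial_1^kv)^2\,dz+o(h^{2(s-k)})\asymp h^{2(s-k)}.
\end{align}

Let $\theta_h$ be a mollification at scale $h$ of the continuous function $\partial_yf(z,\rho(z))$. Put $u_\pm(z,y)=\mp\theta_h(z)v(z)\zeta_1(y)$, where $\zeta_1$ is smooth, supported in $(-\eta,\eta)$, and equal to one on $[-\eta/2,\eta/2]$. Since $\|\nabla^j\theta_h\|_\infty\le Ch^{-j}$, we have $u_\pm\in Cb\,\U_t$.

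By (\ref{shift}), $\|\rho_{f+u_\pm}-(\rho\pm v)\|_\infty=o(t)$. Then (\ref{holder}) gives $T(f+u_\pm)=J(\rho\pm v)+o(h^{2(s-k)})$. By (\ref{second}), one of $u_\pm$ changes $T$ by at least a constant times $t^{2(s-k)/s}$. As $b>0$ is arbitrary, the exponent is $2(s-k)/s$.

\emph{Part (iii).} For smooth $\rho$ and $v$, integration by parts gives
\begin{align}\label{EL}
J(\rho+v)-J(\rho)=\int_0^1\!\!\int_\Sigma\mathcal E(\rho+\tau v)\,v\,dz\,d\tau .
\end{align}
The Euler--Lagrange expression $\mathcal E(\rho)$ is a smooth function of $z$ and the derivatives of $\rho$ up to order $m=2k$.

For $V_j$ we may take $m=2$. Indeed, by Reilly (1973), a smooth variation of a closed hypersurface of $\R^d$ with outer normal velocity $U$ changes $\int e_{j-1}\,d\HH$ at the rate $j\int e_jU\,d\HH$.

Both sides of (\ref{EL}) are continuous in the $C^m$ norm, so the identity extends to $C^s$ when $s>m$. With (\ref{shift}) and $t=\|u\|_\infty$, it gives
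\[
T(g+u)-T(g)=-\int_\Sigma\mathcal E(\rho_g)\,\frac{u(z,\rho_g)}{\partial_yg(z,\rho_g)}\,dz+O(t^{2-m/s}).
\]
This is (D) with $\gamma=1-m/s$. The perturbation $u$ moves $\M$ with outer normal velocity $u/\|\nabla f\|$, which identifies $\mu_f$ for $V_j$. At a point of $\M$ farthest from the origin, all principal curvatures are nonzero and have the same sign. So $e_j\ne0$ near that point for $j\le d-1$.\done

\pf{Theorem~\ref{curves}}%
Fix a $j$-plane $E$ meeting the open cube; other planes contribute nothing. For $g\in\OO$ and $c>c_0$, write $\chi_g(c)=\chi(\{g\ge c\}\cap E)$. Since $g\in C^j$, Sard's theorem shows that almost every $c$ is regular for $g|_E$.

At a regular level, $\chi_g(c)$ is a constant times the total Gauss curvature of the boundary in $E$. For $j=1$ it is half the number of boundary points. It therefore satisfies (\ref{add}) at almost every level, as in the previous proof. It is also locally constant on the open set of regular pairs $(E,c)$, which gives measurability.

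Let $G,G'$ be $C^2$ functions on $E\cap\I$ that are below $c_0$ on its relative boundary. Suppose that each has at most $N$ critical points, all nondegenerate. By Morse theory, the super level sets of $\max(G,c_0)$ have a persistence barcode with at most $N+1$ bars. The number $\chi_G(c)$ is the count of bars containing $c$, signed by homological degree.

We use the stability theorem of Cohen-Steiner et al.\ (2007). It concerns two continuous tame functions at sup-norm distance $e$ on a triangulable space. It matches their bars, degree by degree, so that endpoints move by at most $e$ and unmatched bars have length at most $2e$. Consequently
\begin{align}\label{stab}
\int_{c_0}^\infty|\chi_G(c)-\chi_{G'}(c)|\,dc\le4(N+1)\|G-G'\|_\infty .
\end{align}

Suppose that $\|g\|_s\le L+B$ and $g\le c_0-\eta/2$ on $\partial\I$. For every large $l$, form $F_l$ from exact values of $g$ and restrict it to $E$. The result is $C^2$, and it is a polynomial of bounded degree on each of $O(2^{lj})$ convex pieces. The critical values of its gradient map form a null set, and so does the image of the boundaries of the pieces under that map.

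We can therefore add a linear function of $C^1$ norm at most $\epsilon_l$ so that all critical points are nondegenerate and interior to pieces. Call the result $g_l$. By B\'ezout's theorem it has $O(2^{lj})$ critical points. Also $\|g_l-g\|_\infty\le C\epsilon_l$ and $g_l\to g$ in $C^1$ on $E\cap\I$. Thus $\chi_{g_l}(c)\to\chi_g(c)$ at every regular level. By (\ref{stab}) and Fatou's lemma,
\[
\int_{c_0}^\infty|\chi_g-\chi_{g_l}|\,dc\le C\sum_{i\ge l}2^{ij}\epsilon_i\le C2^{-l(s-j)},
\]
uniformly in $E$. The planes meeting $\I$ have finite measure, and $L,B,\eta$ are arbitrary. So $T_j$ is well defined and additive on $\OO$.

For two such functions with $\|g-g'\|_\infty\le Bt$, choose $l$ with $\epsilon_l\asymp t$ and apply (\ref{stab}) to $g_l$ and $g_l'$. With the last display, this gives $\omega_f(t,B)\le Ct^{1-j/s}$ for small $t$, uniformly over the $f$ in (i). Theorem~\ref{main} now gives (i).

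For (ii), put $h=t^{1/s}$. In the ball where $f=c$, place a number of order $h^{-d}$ of disjoint smooth, radially decreasing bumps of radius $h$ and height $bh^s$. Their sum $u$ lies in $Cb\,\U_t$. At each level in $(c,c+bh^s)$, every bump adds a separate ball to the super level set. Almost all other levels are unaffected.

The planes meeting a ball of radius $r$ have measure proportional to $r^{d-j}$. Since $w(c)\ne0$,
\[
|T_j(f+u)-T_j(f)|\asymp h^s\,h^{-d}\,h^{d-j}=t^{1-j/s}.
\]
Thus $T_j$ has exponent $1-j/s$ at $f$, and (ii) follows from Theorem~\ref{main}(iii).

For (iii), Morse theory shows that $T_d(f)$ is a constant times
\[
\sum_{x:\,\nabla f(x)=0,\ f(x)>c_0}\mathrm{sign}\det(-\nabla^2f(x))\int_{c_0}^{f(x)}w(c)\,dc .
\]
Since $s>d\ge2$, a perturbation $u\in B\,\U_t$ is small in $C^2$ for small $t$. Along $f+\tau u$, $0\le\tau\le1$, the critical points in $\mathcal L_{c_0}$ therefore persist with the same indices. Any other critical point has a value below the support of $w$. The value at a moving critical point $x_\tau$ has derivative $u(x_\tau)$ in $\tau$, so it changes by at most $Bt$. Hence $\omega_f(t,B)=O(t)$, and Theorem~\ref{main} applies.\done

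\section*{References}
\begin{description}\itemsep0em
\item Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\em Sankhy\=a Ser. A} {\bf 50} 381--393.
\item Broadie, M., Du, Y. and Moallemi, C.C. (2011). Efficient risk estimation via nested sequential simulation. {\em Management Science} {\bf 57} 1172--1194.
\item Brouder, C., Dang, N.V., Laurent-Gengoux, C. and Rejzner, K. (2018). Properties of field functionals and characterization of local functionals. {\em J. Math. Phys.} {\bf 59} 023508.
\item Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E. and Stojisavljevi\'c, V. (2022). Coarse nodal count and topological persistence. {\em arXiv: 2206.06347}.
\item Cai, T.T., Low, M.G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. {\em Ann. Statist.} {\bf 41} 722--750.
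\item Castro, R.M. and Nowak, R.D. (2008). Minimax bounds for active learning. {\em IEEE Trans. Inform. Theory} {\bf 54} 2339--2353.
\item Chen, X. and Gao, W.Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. {\em arXiv: 2507.12673}.
\item Cohen-Steiner, D. and Commaret, A. (2024). Persistent intrinsic volumes. {\em arXiv: 2407.14469}.
\item Cohen-Steiner, D., Edelsbrunner, H. and Harer, J. (2007). Stability of persistence diagrams. {\em Discrete Comput. Geom.} {\bf 37} 103--120.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. {\em Ann. Statist.} {\bf 19} 633--667.
\item Federer, H. (1959). Curvature measures. {\em Trans. Amer. Math. Soc.} {\bf 93} 418--491.
\item Giles, M.B. (2008). Multilevel Monte Carlo path simulation. {\em Oper. Res.} {\bf 56} 607--617.
\item Giles, M.B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. {\em SIAM/ASA J. Uncertain. Quantif.} {\bf 7} 497--525.
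\item Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. {\em J. Complexity} {\bf 14} 151--175.
\item Knuth, D.E. (1975). Estimating the efficiency of backtrack programs. {\em Math. Comp.} {\bf 29} 121--136.
\item Langberg, M. and Schulman, L.J. (2010). Universal $\epsilon$-approximators for integrals. In {\em Proc. ACM-SIAM Symposium on Discrete Algorithms}, 598--607.
\item Low, M.G. (1997). On nonparametric confidence intervals. {\em Ann. Statist.} {\bf 25} 2547--2554.
\item Polyak, B.T. and Tsybakov, A.B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. {\em Problems Inform. Transmission} {\bf 26} 126--133.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. {\em arXiv: 1902.05616}.
\item Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. {\em Bernoulli} {\bf 27} 155--191. {\em arXiv: 1804.03601}.
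\item Reilly, R.C. (1973). Variational properties of functions of the mean curvatures for hypersurfaces in space forms. {\em J. Differential Geom.} {\bf 8} 465--477.
\item Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. {\em Oper. Res.} {\bf 63} 1026--1043.
\item Wang, Y., Baharav, T.Z., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. {\em arXiv: 2211.01743}.
\item Yomdin, Y. (1985). Global bounds for the Betti numbers of regular fibers of differentiable mappings. {\em Topology} {\bf 24} 145--152.
\end{description}
\end{document}
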